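# Temporal State Realization via Contractive Matrix Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal state tomography returns an operator that encodes the multi-time quasiprobabilities of a process. We ask how much quantum memory is needed to produce this operator when its matrix product bond dimension is $\chi$. For spatial density operators no bound in terms of $\chi$ exists, and testing validity is NP-hard. We show that both obstacles disappear for Kirkwood–Dirac temporal states. The least memory dimension lies between $\sqrt\chi$ and $\chi$ for any number $m$ of events, the upper bound extends to stationary processes, and validity can be tested in polynomial time. Margenau–Hill temporal states behave differently: a qubit state of bond dimension at most 9 can require memory $2^{\Omega(\sqrt m)}$. However, memory $O(\chi\log^2(d^m/\varepsilon))$ always suffices for trace-norm error $\varepsilon$ in local dimension $d$.

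---

*Introduction.* — A temporal state collects the correlators of a system at $m$ times into one operator, with a tensor factor for each time. Its main versions are the left and right Kirkwood–Dirac (KD) states, their Hermitian part, called the Margenau–Hill (MH) state, and the doubled KD state [1–3]. Each is equivalent to an informationally complete temporal quasiprobability distribution (TQD).

Jia's temporal state tomography (TST) [1] estimates such an operator from sequential measurements and fits the estimate to a set of admissible states. That set is parametrized there by Markov dynamics, and a description of all valid TQDs is regarded as difficult. For a long process with memory, the estimate must also be stored in compressed form, most naturally as a matrix product operator (MPO). This raises the following question.

**Definition 1 (Temporal state realization).** Given an operator of bond dimension $\chi$ and a type of temporal state, decide whether some multi-time process has this temporal state. If so, bound the memory that such a process needs.

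The spatial version has a negative answer. Testing positivity of an MPO is NP-hard [4]. The bond dimension of a local purification is not bounded by any function of $\chi$ [5]. Some finitely correlated states [6] have no finite-dimensional quantum model at all [7]. We find that in time the answer depends on the type of state, as summarized in Table I.

**Table I.** Realization of an $m$-event temporal state of bond dimension $\chi$.

| Type | Exact memory | Memory at trace-norm error $\varepsilon$ | Validity test |
|---|---|---|---|
| Left/right KD | $\le\chi$ (Theorems 1, 3) | $\le\chi$ | Polynomial time (Theorem 2) |
| MH | Can be $2^{\Omega(\sqrt m)}$ at $\chi\le9$ (Theorem 4) | $O(\chi\log^2(d^m/\varepsilon))$ (Theorem 5) | Complexity open |
| Doubled KD | Unbounded, by [5] | Not studied here | NP-hard, by [4] |

The closest temporal results concern uncompressed operators. Goswami, Barvar and Bera test compatibility by semidefinite programs (SDPs) over process matrices [8], whose size is exponential in $m$. Reference [9] gives a block-matrix criterion and an explicit environment for two events. Membership in the cone generated by states over time of state–channel pairs, a different set, is NP-hard [10].

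Our tools have several sources. The norm used below is the dual Haagerup norm, and the validity criterion in Theorem 1 is essentially the Christensen–Effros–Sinclair factorization [11–13]. That factorization also characterizes quantum query algorithms [14], and the known SDPs for the norm have size exponential in $m$ [15]. Compression to a minimal contractive model, and the associated matrix inequalities, follow the bounded real lemma of systems theory [16]. Theorem 5 uses the principle that matrices of low displacement rank have rapidly decaying singular values [17]. Our contributions are the memory bounds, the polynomial-time test, and the separation between KD and MH states.

*Quantum multi-time processes and contractive chains.* — Let $\mathcal H=\mathbb C^d$ with $d\ge2$. A process, or quantum comb [18], consists of channels

$$\mathcal W_k:M_{k-1}\to\mathcal H\otimes E_k,\qquad \mathcal V_k:\mathcal H\otimes E_k\to M_k,\qquad k=1,\dots,m,$$

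between finite-dimensional systems, with $M_0=M_m=\mathbb C$. At event $k$ the observer can access $\mathcal H$. The *memory* of the process is $\max_k\dim M_k$. It counts everything passed between events, so a Markov process needs memory at most $d$.

For an operator $X$ on $\mathcal H^{\otimes m}$, write $X(O)=\operatorname{Tr}(XO)$ and $X(A_1,\dots,A_m)=X(A_1\otimes\cdots\otimes A_m)$. With $\mathcal P_A(Y)=Y(A\otimes I)$, the right KD state of the process is defined by

$$\Upsilon(A_1,\dots,A_m)=\mathcal V_m\circ\mathcal P_{A_m}\circ\mathcal W_m\circ\cdots\circ\mathcal V_1\circ\mathcal P_{A_1}\circ\mathcal W_1(1).\tag{1}$$

The left KD state is $\Upsilon^\dagger$, so we treat only the right one. The MH state is $\operatorname{Re}\Upsilon=(\Upsilon+\Upsilon^\dagger)/2$.

The bond dimension $\chi(X)$ is the largest operator Schmidt rank between the first $k$ events and the rest. Equivalently, it is the largest rank of the informationally complete TQD, read as a matrix of pasts against futures. Let $\mu(\Upsilon)$ be the least memory of a process with KD state $\Upsilon$. Equation (1) factors through the operators on $M_k$, so $\chi(\Upsilon)\le\mu(\Upsilon)^2$.

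A family of matrices $(a_i)$ has type $\mathsf R$ if $\sum_ia_ia_i^\dagger\le I$, and type $\mathsf C$ if $\sum_ia_i^\dagger a_i\le I$. Each type is preserved by direct sums, by tensoring with an identity, and by multiplication with a contraction on either side. For a word $\omega\in\{\mathsf R,\mathsf C\}^s$, an *$\omega$-chain* for a tensor $f$ is a representation

$$f(i_1,\dots,i_s)=a^{(1)}_{i_1}\cdots a^{(s)}_{i_s}$$

in which $a^{(l)}$ has type $\omega_l$.

**Lemma 1.** *A tensor that has an $\omega$-chain has one whose bond dimension at every cut equals the rank of the tensor across that cut.*

*Proof.* At a given cut write $f=LR$, where the rows of $L$ are the prefix products and the columns of $R$ are the suffix products. Let $J$ be an isometry onto $\operatorname{ran}R\ominus(\operatorname{ran}R\cap\ker L)$. This space has dimension $\operatorname{rank}(LR)$, and $LJJ^\dagger R=LR$. Absorbing $J$ and $J^\dagger$ into the adjacent families preserves their types and the tensor. Repeat at every cut. ∎

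Let $\|f\|_\omega$ be the least $c\ge0$ such that $f$ is $c$ times a tensor with an $\omega$-chain. The minimum exists by Lemma 1 and compactness. It is a norm, because the direct sum of two chains, with boundary vectors $(\sqrt\lambda,\sqrt{1-\lambda})$, is a chain for their convex combination.

We identify $X$ with the tensor $X(|i_1\rangle\langle j_1|,\dots,|i_m\rangle\langle j_m|)$ and define the *temporal norm* $\|X\|_{\rm T}$ by the alternating word $(\mathsf{RC})^m$. Grouping the two families $a,b$ at each event gives a *temporal chain*

$$X(A_1,\dots,A_m)=\sigma_1(A_1)\cdots\sigma_m(A_m),\qquad \sigma_k(A)=W_k^\dagger(A\otimes I)V_k,\tag{2}$$

where $W_k=\sum_i|i\rangle\otimes a_i^{(k)\dagger}$ and $V_k=\sum_j|j\rangle\otimes b_j^{(k)}$ are arbitrary contractions. In particular $\|\sigma_k(A)\|\le\|A\|$. Expanding $X$ in a product basis of orthogonal unitaries then gives

$$\|X\|_1\le d^{m/2}\|X\|_2\le d^m\|X\|_{\rm T}.\tag{3}$$

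*Realization of Kirkwood–Dirac temporal states.* — Lemma 1 preserves contractivity, but it would not preserve complete positivity. The next theorem shows that contractivity is all a KD state needs.

**Theorem 1.** *An operator $X$ is a KD state if and only if $\operatorname{Tr}X=1$ and $\|X\|_{\rm T}\le1$. In that case*

$$\sqrt{\chi(X)}\le\mu(X)\le\chi(X).$$

*Memory $\chi(X)$ is achievable with $\dim E_k\le d\,\chi(X)$.*

*Proof.* Given a process, let $\phi_1$ purify $\mathcal W_1(1)$. Let $U_k$ be a Stinespring isometry of $\mathcal W_{k+1}\circ\mathcal V_k$, and put $\phi_{k+1}=U_k\phi_k$. With identities on auxiliary systems suppressed, Eq. (1) becomes

$$\Upsilon(A_1,\dots,A_m)=\langle\phi_1|A_1U_1^\dagger A_2U_2^\dagger\cdots A_m|\phi_m\rangle.\tag{4}$$

This is a temporal chain of trace one.

Conversely, suppose $\operatorname{Tr}X=1$ and $\|X\|_{\rm T}\le1$. Take a temporal chain compressed by Lemma 1. Its bond spaces $M_k$ between events have dimension at most $\chi(X)$. Its bond spaces $E_k$ within events have dimension at most $d\chi(X)$, since moving a cut past one index multiplies the rank by at most $d$.

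Put $\psi_k=\sigma_{k+1}(I)\cdots\sigma_m(I)\in M_k$. The maps are contractions and $\psi_m=\psi_0=1$, so every $\psi_k$ is a unit vector. Also $\langle W_k\psi_{k-1}|V_k\psi_k\rangle=1$, which forces

$$W_k\psi_{k-1}=V_k\psi_k=:\xi_k,\qquad V_k^\dagger\xi_k=\psi_k.$$

Extend each contraction $C$ to a channel

$$\widehat C(Y)=CYC^\dagger+\operatorname{Tr}[(I-C^\dagger C)Y]\,\tau,$$

where $\tau$ is any output state. If $\|C\psi\|=\|\psi\|$, the second term vanishes on $|\psi\rangle\langle u|$ for *every* $u$. Take $\mathcal W_k=\widehat{W_k}$ and $\mathcal V_k=\widehat{V_k^\dagger}$. The probe changes only the bra, so

$$\mathcal V_k\circ\mathcal P_A\circ\mathcal W_k\big(|\psi_{k-1}\rangle\langle u|\big)=|\psi_k\rangle\langle u|\,\sigma_k(A).\tag{5}$$

Iterating Eq. (5) shows that this process has KD state $X$. ∎

Because the contractive representation is minimal, it differs from any other minimal one only by changes of basis on the bonds. Finding those changes of basis is a small convex problem.

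**Theorem 2 (Testing and rounding).** *Let $X$ be given as an MPO with entries in $\mathbb Q[i]$.*

*(a) $\|X\|_{\rm T}$ can be computed to accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$.*

*(b) If $\operatorname{Tr}X=1$ and $\|X\|_{\rm T}\le1+\eta$, some KD state $\Upsilon$ satisfies $\mu(\Upsilon)\le\chi(X)+1$ and $\|\Upsilon-X\|_{\rm T}\le2\eta+\sqrt{2\eta}$.*

*Consequently, KD states can be distinguished from operators at trace-norm distance at least $\varepsilon$ from all KD states, in time polynomial in the input length and $\log(1/\varepsilon)$.*

The proof is in Appendix A. Part (b) applies to the fitting step of TST: a nearly valid estimate can be made physical with one extra memory level, and the error bound does not depend on $m$ or $d$.

The construction also survives the limit of infinitely many events. Let $\Theta:\mathbf B(\mathcal H)\to\mathbb C^{\chi\times\chi}$ be linear, with $\Theta(I)r=r$, $\ell^\dagger\Theta(I)=\ell^\dagger$ and $\ell^\dagger r=1$. The operators

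$$X_m(A_1,\dots,A_m)=\ell^\dagger\Theta(A_1)\cdots\Theta(A_m)\,r$$

then form a stationary, Kolmogorov-consistent family.

**Theorem 3 (Stationary realization).** *If every $X_m$ is a KD state, then all of them are produced by repeating one pair of channels $\mathcal W,\mathcal V$ on a memory of dimension at most $\chi$, started in a stationary pure state. For data in $\mathbb Q[i]$, it is decidable whether every $X_m$ is a KD state.*

The proof is in Appendix B.

*Realization of Margenau–Hill temporal states.* — An MH state $H$ leaves the anti-Hermitian part of $\Upsilon$ free. One might expect that this part can always be chosen about as simple as $H$. The constraint $\|\Upsilon\|_{\rm T}\le1$ can rule this out.

**Theorem 4.** *For every $n\ge1$ there is a qubit MH state $H$ on $m=2n^2+10n+4$ events with $\chi(H)\le9$, such that every process with MH state $H$ has memory at least $2^{n/2}$.*

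In the proof (Appendix C), every KD completion of $H$ is forced to contain a Cauchy matrix of order $2^n$. Such a matrix is nonsingular, although its singular values decay quickly. Appendix D shows that a similar decay can be arranged for every MH state.

**Theorem 5.** *For every MH state $H$ and every $\varepsilon\in(0,1)$, there is a process with memory*

$$O\big(\chi(H)\log^2(d^m/\varepsilon)\big)$$

*whose MH state $H'$ satisfies $\|H'-H\|_1\le\varepsilon$. The implied constant is absolute.*

Thus polynomial memory suffices even for exponentially small error.

*Examples.* — The first two examples show that both bounds of Theorem 1 are attained.

(i) The identity channel with input $I/d$ gives $\Upsilon(A,B)=\operatorname{Tr}(AB)/d$. Here $\chi=d^2$ and $\mu=d=\sqrt\chi$.

(ii) The identity channel with input $|0\rangle$ gives $\Upsilon(A,B)=\langle0|AB|0\rangle$ and $\chi=d$. For unitary $A$ we have $\Upsilon(A^\dagger,A)=1$, so Eq. (4) forces $U_1A\phi_1=A\phi_2$ in every realization. Applying $A$ at the first event therefore yields $A|0\rangle$ at the second. The memory transmits $d$ perfectly distinguishable messages, so $\mu=d=\chi$.

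(iii) Every density operator $\varrho$ on $m$ qudits is the KD state of a process that hands out its qudits one at a time. By Theorem 1 it is also the KD state of a process with memory $\chi(\varrho)$, however large its local purifications are. Likewise, by Theorem 3, the stochastic processes of Ref. [7] are TQDs of finite stationary quantum devices. This does not contradict Ref. [7], because actually measuring the device disturbs it and gives different statistics.

(iv) Doubled KD states use the probes $Y\mapsto BYA$ and inherit the spatial obstacles. For a Hermitian $\varrho$ of trace one, the doubled correlators $\operatorname{Tr}[\varrho\bigotimes_kA_kB_k]$ have bond dimension $\chi(\varrho)$. If $\varrho\ge0$, handing out its qudits realizes them. Conversely, in any realization, swapping the system for $|0\rangle$ at each event extracts the state $\varrho$. Hence $\varrho\ge0$, and dilating the channels gives a local purification whose bond dimension is at most the memory. The last row of Table I now follows from Refs. [4, 5].

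*Conclusion and discussion.* — The rank of a KD quasiprobability distribution determines the least memory that can produce it up to a square, and physical validity can be tested directly on its compressed form. This also limits what TST can certify: KD data of bond dimension $\chi$ never witness a memory larger than $\chi$. MH data of constant bond dimension can witness a superpolynomial memory, but only at extremely high precision.

Two questions remain open. We have not found a polynomial-time validity test for MH states, since Theorem 5 proves that a small approximate completion exists without constructing it efficiently. We also do not know whether the bound in Theorem 4 can be raised to $2^{\Omega(m)}$.

## Appendix A: Proof of Theorem 2

**Part (a).** Assume $X\ne0$. One forward and one backward sweep of Gaussian elimination give a representation

$$X=a^{(1)}_{i_1}b^{(1)}_{j_1}\cdots a^{(m)}_{i_m}b^{(m)}_{j_m}$$

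that is minimal at every cut, meaning that both the prefix rows and the suffix columns span the bond space [19]. Choosing bases among actual prefix and suffix products keeps the bit lengths polynomial.

Put $b^{(k)}=\sum_j|j\rangle\otimes b_j^{(k)}$. We claim that $\|X\|_{\rm T}^2$ is the minimum of the scalar $P_0$ over Hermitian matrices satisfying $P_m=1$ and

$$\sum_ia_i^{(k)}P_k'\,a_i^{(k)\dagger}\le P_{k-1},\qquad b^{(k)}P_k\,b^{(k)\dagger}\le I\otimes P_k'.\tag{A1}$$

Take a compressed chain $\tilde a,\tilde b$ for $X/\|X\|_{\rm T}$. Two rank factorizations of a matrix differ by an invertible matrix. Applying this at adjacent cuts and cancelling the full-rank prefix and suffix matrices gives

$$\tilde a_i^{(k)}=G_{k-1}^{-1}a_i^{(k)}G_k',\qquad \tilde b_j^{(k)}=G_k'^{-1}b_j^{(k)}G_k,\tag{A2}$$

with $G_0=\|X\|_{\rm T}$ and $G_m=1$. For $P=GG^\dagger$, the type conditions on $\tilde a$ and $\tilde b$ are exactly Eq. (A1).

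Conversely, induction on Eq. (A1) shows that the matrix $P$ at each cut obeys

$$vv^\dagger\le P,\qquad uPu^\dagger\le P_0\tag{A3}$$

for every suffix column $v$ and prefix row $u$. The columns span, so $P>0$. Equation (A2) with $G=P^{1/2}$ then defines a chain for $X/\sqrt{P_0}$. This proves the claim.

It remains to check that the SDP is well bounded. Let $\lambda$ be an integer of polynomial bit length that exceeds every $\|\sum_i a_i^{(k)}a_i^{(k)\dagger}\|$ and $\|b^{(k)}\|^2$ by at least 1. The choice $P_m'=\lambda I$, $P_{m-1}=\lambda^2I,\dots$ satisfies Eq. (A1) with slack at least $I$. Add the constraint $P_0\le2\lambda^{2m}$. Since the prefix rows span and have polynomial bit length, Eq. (A3) bounds all variables by $2^{\rm poly}$. The feasible set therefore lies between balls of radii $2^{-\rm poly}$ and $2^{\rm poly}$, and the ellipsoid method [20] finds the optimum in the stated time.

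**Part (b).** We prove a slightly more general statement, which is needed again in Appendix D.

**Lemma 2.** *If $\|X\|_{\rm T}\le1$ and $\operatorname{Tr}X=c$, there is a KD state $\Upsilon$ with $\mu(\Upsilon)\le\chi(X)+1$ and $\|\Upsilon-\bar cX\|_{\rm T}\le\sqrt{1-|c|^2}$.*

*Proof.* Take a compressed chain. Enlarge $E_k$ and place the defects $(I-W_k^\dagger W_k)^{1/2}$ and $(I-V_k^\dagger V_k)^{1/2}$ in two different new summands. This makes $W_k$ and $V_k$ isometries without changing $\sigma_k$. Add one more summand $\mathbb C$ to $E_k$, and choose a unit vector $v_k\in\mathcal H\otimes\mathbb C$.

Put

$$y_k=\sigma_{k+1}(I)\cdots\sigma_m(I),\qquad s_k=\sqrt{1-\|y_k\|^2},\qquad \psi_k=y_k\oplus s_k.$$

The unit vector $\xi_k=V_ky_k+s_kv_k$ satisfies $W_k^\dagger\xi_k=y_{k-1}$. Hence $\xi_k=W_ky_{k-1}+s_{k-1}w_k$ for a unit vector $w_k\perp\operatorname{ran}W_k$. Define

$$\tilde\sigma_k(A)=(W_k,w_k)^\dagger(A\otimes I)(V_k,v_k)=\begin{pmatrix}\sigma_k(A)&0\\ *&*\end{pmatrix}.$$

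Then $\tilde\sigma_k(I)\psi_k=\psi_{k-1}$, so $\Upsilon=\psi_0^\dagger\tilde\sigma_1\cdots\tilde\sigma_m\psi_m$ is a temporal chain of trace one. Theorem 1 gives the memory bound. Since $\psi_m=1\oplus0$ and $\psi_0=c\oplus s_0$, triangularity gives $\Upsilon=\bar cX+s_0Y$ with $\|Y\|_{\rm T}\le1$. ∎

Apply Lemma 2 to $X/\nu$ with $\nu=1+\eta$. This gives

$$\|\Upsilon-X\|_{\rm T}\le(\nu-\nu^{-1})+\sqrt{1-\nu^{-2}}\le2\eta+\sqrt{2\eta}.$$

For the final assertion, check the trace exactly and choose $\eta$ with $d^m(2\eta+\sqrt{2\eta})<\varepsilon$. By Eq. (3), it suffices to distinguish $\|X\|_{\rm T}\le1$ from $\|X\|_{\rm T}>1+\eta$, which part (a) does. ∎

## Appendix B: Proof of Theorem 3

Restrict $\Theta$ to the span of the columns $v=\Theta(A_1)\cdots\Theta(A_n)r$, and quotient by the common kernel of the rows $u=\ell^\dagger\Theta(A_1)\cdots\Theta(A_n)$. This preserves the hypotheses. We may therefore assume that such columns, and such rows, span when $n\le\chi$ and the $A_i$ are matrix units. Write $\Theta(|i\rangle\langle j|)=a_ib_j$ with the smallest inner dimension, and put $b=\sum_j|j\rangle\otimes b_j$.

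We show that all $X_m$ are KD states if and only if the system

$$rr^\dagger\le P,\qquad \ell^\dagger P\ell\le1,\qquad \sum_ia_iP'a_i^\dagger\le P,\qquad bPb^\dagger\le I\otimes P'\tag{B1}$$

is feasible. Decidability then follows from Tarski's theorem.

Suppose all $X_m$ are KD states, and take $m=2\chi+K$. The rows and columns above can be padded with identities at their outer ends. The given representation of $X_m$ is therefore minimal at every cut from the end of event $\chi$ to the end of event $\chi+K$. Comparing it with a compressed chain, as in Eq. (A2), gives positive matrices with

$$\sum_ia_iP_k'a_i^\dagger\le P_{k-1},\qquad bP_kb^\dagger\le I\otimes P_k',\qquad \chi<k\le\chi+K.$$

The vectors $uG_k$ and $G_k^{-1}v$ are products of contractions from the chain. Hence $uP_ku^\dagger\le1$ and $vv^\dagger\le P_k$ for $\chi\le k\le\chi+K$, including the cases $u=\ell^\dagger$ and $v=r$. The rows span, so $P_k$ is bounded uniformly in $k$ and $K$. So is $P_k'$, because the $a_i$ have no common kernel.

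Average over $k$. The averages satisfy Eq. (B1) up to the term $(P_\chi-P_{\chi+K})/K$. Any limit point as $K\to\infty$ is thus feasible.

Conversely, Eq. (B1) gives $P\ge vv^\dagger$ for all the spanning columns, so $P>0$. Then $P'>0$, since the ranges of the $b_j$ span. Consequently $\sigma(A)=P^{-1/2}\Theta(A)P^{1/2}$ has the form $W^\dagger(A\otimes I)V$ with contractions $W,V$. The vectors $P^{-1/2}r$ and $P^{1/2}\ell$ have norm at most one and inner product one. They therefore equal one unit vector $\psi$, and $\sigma(I)\psi=\psi$. Equation (5), with the same $W,V,\psi$ at every step, produces every $X_m$. ∎

## Appendix C: Proof of Theorem 4

All indices here are binary, with basis vectors $e_0,e_1$. Write $\bar\omega$ for $\omega$ with $\mathsf R$ and $\mathsf C$ exchanged, and put $\langle t,g\rangle=\sum_zt(z)g(z)$. We first record a form of the self-duality of the Haagerup norm [13].

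**Lemma 3.** *If the matrix families $a^{(l)}$ have types $\omega_l$, then*

$$\Big\|\sum_zt(z)\,a^{(1)}_{z_1}\cdots a^{(s)}_{z_s}\Big\|\le\|t\|_{\bar\omega}.$$

*Proof.* If $t$ has an $\bar\omega$-chain $b$, the sum equals $\prod_l\big(\sum_ia_i^{(l)}\otimes b_i^{(l)}\big)$. Each factor is a contractive block row times a contractive block column. ∎

**Step 1: two weighted Euclidean norms.** Let $\delta=e_0\otimes e_0+e_1\otimes e_1$. The representation $\delta(i,j)=e_i^Te_j$ shows that $\|\delta\|_{\mathsf{CR}}\le1$. For $k=1,\dots,n$, define

$$h_{k,0}=e_0^{\otimes(2k+2)},\qquad h_{k,1}=h_{k,0}+e_1\otimes\delta^{\otimes k}\otimes e_1,\qquad \omega_k=\mathsf R(\mathsf{RC})^k\mathsf C.$$

With $r_{k,0}=1$ and $r_{k,1}=1+2^k$, we have

$$\langle h_{k,x},h_{k,x}\rangle=r_{k,x},\qquad \|h_{k,x}\|_{\omega_k}\le r_{k,x},\qquad \|h_{k,x}\|_{\bar\omega_k}\le1.\tag{C1}$$

The first two relations hold because $h_{k,x}$ is a sum of $r_{k,x}$ distinct basis tensors. The third is immediate for $x=0$. For $x=1$, place the direct sum of chains for $e_0^{\otimes2k}$ and $\delta^{\otimes k}$ between the families $e_i^T$ and $e_j$.

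For $x\in\{0,1\}^n$, set

$$h_x=\bigotimes_k\big(e_{x_k}\otimes h_{k,x_k}\otimes e_{x_k}\big),\qquad r_x=\prod_kr_{k,x_k},\qquad \Omega=\prod_k(\mathsf C\,\omega_k\mathsf C)\prod_k(\mathsf C\,\bar\omega_k\mathsf C).$$

The word $\Omega$ has $2n$ blocks and length $s=2n^2+10n$. For a matrix $c$ and a tensor $g$, put

$$g_c=\sum_{x,y}c_{xy}\,h_x\otimes h_y,\qquad c^g_{xy}=\frac{\langle h_x\otimes h_y,g\rangle}{r_xr_y}.$$

The $h_x$ have disjoint supports, so $c^{g_c}=c$. We claim that

$$\|g_c\|_\Omega^2\le\sum_{x,y}r_x^2|c_{xy}|^2,\qquad \|g\|_\Omega^2\ge\sum_{x,y}r_x^2|c^g_{xy}|^2,\tag{C2}$$

and that the same holds for $\bar\Omega$ with $r_y$ in place of $r_x$.

Consider one block with label $x\in\{0,1\}$ and inner word $\nu$. Put $w_x=r_{k,x}$ if $\nu=\omega_k$, and $w_x=1$ if $\nu=\bar\omega_k$. By Eq. (C1),

$$\|h_{k,x}/w_x\|_\nu\le1,\qquad \|w_xh_{k,x}/r_{k,x}\|_{\bar\nu}\le1.$$

For the lower bound, start from a chain for $g$, normalized to norm one. In each block set both outer indices to $x$, and contract the inner indices with $w_xh_{k,x}/r_{k,x}$. By Lemma 3 the block becomes $a_xT_xa_x'$ with $\|T_x\|\le1$. This family has the common type of the two outer families. We obtain a chain of uniform type for the weighted coefficients of $c^g$, and such a chain has Euclidean norm at most one.

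For the upper bound, normalize the weighted coefficients of $c$ to Euclidean norm one. The canonical forms of a matrix product state give them a chain of either uniform type. If its family $B_x$ has type $\mathsf C$, replace it by a block with outer families $e_x^T\otimes I$ and $e_x\otimes B_x$. If it has type $\mathsf R$, use $e_x^T\otimes B_x$ and $e_x\otimes I$. Between these, place the direct sum over $x$ of chains for $h_{k,x}/w_x$, tensored with $I$. The result is a chain for $g_c$. This proves Eq. (C2).

**Step 2: a forced Cauchy matrix.** Define

$$t_{xy}=\frac{r_x^2r_y^2}{r_x^2+r_y^2},\qquad \theta^2=\sum_{x,y}\frac{t_{xy}^2}{r_x^2}=\sum_{x,y}\frac{t_{xy}^2}{r_y^2}=\frac12\sum_{x,y}t_{xy},\qquad f=\frac1{2\theta}\sum_{x,y}h_x\otimes h_y.$$

The tensor $f$ is a product over blocks. Each block is a sum of three tensors of bond dimensions 1, 1 and 2, so $f$ has bond dimension at most 4. Consider decompositions

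$$f=g+g',\qquad \|g\|_\Omega+\|g'\|_{\bar\Omega}\le1.\tag{C3}$$

By Eq. (C2), the coefficients $c_{xy}=t_{xy}/(2\theta r_x^2)$ and $c'_{xy}=t_{xy}/(2\theta r_y^2)$ give one, namely $g_c+g_{c'}$.

For any such decomposition we have $c^g_{xy}+c^{g'}_{xy}=1/(2\theta)$. Cauchy–Schwarz and Eq. (C2) give

$$\theta=\operatorname{Re}\sum_{x,y}t_{xy}\big(c^g_{xy}+c^{g'}_{xy}\big)\le\theta\big(\|g\|_\Omega+\|g'\|_{\bar\Omega}\big)\le\theta.$$

Equality forces $c^g=\alpha c$ and $c^{g'}=\beta c'$. Then $\alpha r_y^2+\beta r_x^2=r_x^2+r_y^2$ for all $x,y$, so $\alpha=\beta=1$. Hence

$$c^g_{xy}=\frac1{2\theta}\,\frac{r_y^2}{r_x^2+r_y^2}.$$

The numbers $r_x$ are distinct. Indeed, for $x\ne y$, cancel the factors $1+2^j$ with $x_j=y_j=1$, and let $k$ be the first position where $x$ and $y$ differ. The remaining products are $1$ and $1+2^k$ modulo $2^{k+1}$.

Thus $c^g$ is a nonsingular Cauchy matrix with rescaled columns. Every $g$ in Eq. (C3) therefore has rank at least $2^n$ across its middle cut.

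**Step 3: embedding in an MH state.** For $z\in\{0,1\}^s$, let $N_z$ be the tensor product with $|z_l\rangle\langle0|$ at the $\mathsf R$ positions of $\Omega$ and $|0\rangle\langle z_l|$ at the $\mathsf C$ positions. Let $[g]$ be the operator with $[g](N_z)=g(z)$ that vanishes on all other matrix units. Inserting the family $(I,0)$, which has both types, at the unused indices gives

$$\|[g]\|_{\rm T}\le\|g\|_\Omega,\qquad \|[g]^\dagger\|_{\rm T}\le\|g\|_{\bar\Omega}.$$

With $F=|0\rangle\langle1|$, the Pauli matrix $Z$, and $m=s+4$, define

$$H=\frac I{2^m}+\frac Z2\otimes\operatorname{Re}\big(F^\dagger\otimes[f]\otimes F^\dagger\big)\otimes\frac Z2.$$

Its bond dimension is at most $1+4+4=9$.

To see that $H$ is an MH state, take $g,g'$ as in Eq. (C3) and put

$$\Gamma=F^\dagger\otimes[g]\otimes F^\dagger+F\otimes[g']^\dagger\otimes F,\qquad \Upsilon=\frac I{2^m}+\frac Z2\otimes\Gamma\otimes\frac Z2.$$

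Then $\|\Gamma\|_{\rm T}\le1$, $\operatorname{Tr}\Upsilon=1$ and $\operatorname{Re}\Upsilon=H$. For a maximally entangled unit vector $\Phi$, the row

$$\tfrac12\big(\operatorname{Tr}A,\operatorname{Tr}ZA\big)=\langle\Phi|(A\otimes I)\,\big(\Phi,\,(Z\otimes I)\Phi\big)$$

has the form required in Eq. (2), and so does the corresponding column. Use these at the first and last events. In between, use the direct sum of $A\mapsto\frac12\operatorname{Tr}A$ and a chain for $\Gamma$. This is a temporal chain for $\Upsilon$, so $\Upsilon$ is a KD state by Theorem 1.

Now let $\Upsilon$ be *any* KD state with $\operatorname{Re}\Upsilon=H$. Put

$$O_z=Z\otimes F\otimes N_z\otimes F\otimes Z,\qquad g(z)=\Upsilon(O_z),\qquad g'(z)=\overline{\Upsilon(O_z^\dagger)}.$$

Then $g(z)+g'(z)=2H(O_z)=f(z)$. Take a temporal chain for $\Upsilon$, and let $u=\sigma_1(Z)$ and $v=\sigma_m(Z)$. Its central part has type $\Omega$ when evaluated on $N_z$, and type $\bar\Omega$ when evaluated on $N_z^\dagger$. Since $\sigma(F)=a_0b_1$ and $\sigma(F^\dagger)=a_1b_0$,

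$$\|g\|_\Omega+\|g'\|_{\bar\Omega}\le\|ua_0^{(2)}\|\,\|b_1^{(m-1)}v\|+\|ua_1^{(2)}\|\,\|b_0^{(m-1)}v\|\le\|u\|\,\|v\|\le1.$$

Step 2 now gives $\chi(\Upsilon)\ge2^n$, and hence $\mu(\Upsilon)\ge2^{n/2}$. ∎

## Appendix D: Proof of Theorem 5

At each cut we insert a contraction that only rescales the Hermitian part and is nearly of low rank. In the next lemma, $\Re$ and the overline act entrywise.

**Lemma 4.** *Let $L$ have $N$ rows, with $\kappa^{-1}I\le LL^\dagger\le\kappa I$ and $\kappa\ge2$. Suppose $\Re(LR)$ has rank at most $\chi$, and let $0<\eta<1$. There is a contraction $T$ with*

$$\Re(LTR)=(1-\eta)\,\Re(LR)\tag{D1}$$

*such that, for every integer $q\ge1$, $T$ is within operator norm $2^{-q}\kappa\sqrt{N/\eta}$ of a contraction of rank at most $6\chi q\log_2\kappa$.*

*Proof.* Minimize $-\log\det(I-T^\dagger T)$ over the strict contractions satisfying Eq. (D1). The matrix $(1-\eta)I$ is feasible and the objective diverges at the boundary, so a minimizer $T$ exists.

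Put $D=(I-T^\dagger T)^{1/2}$. The gradient is proportional to $\Lambda=TD^{-2}$, and it is orthogonal to the feasible directions in the real Hilbert–Schmidt inner product. Hence

$$\Lambda=L^\dagger YR^\dagger\quad\text{for a real matrix }Y.$$

In particular $\operatorname{rank}T\le N$. Let $s_i$ be the singular values of $T$, and put

$$\zeta=\|\Lambda D\|_2^2=\operatorname{Tr}(\Lambda^\dagger T)=\sum_i\frac{s_i^2}{1-s_i^2}.$$

Orthogonality to $T-(1-\eta)I$ gives

$$\zeta\le(1-\eta)\|\Lambda\|_1=(1-\eta)\Big(\zeta+\sum_i\frac{s_i}{1+s_i}\Big),\qquad\text{so}\qquad\zeta\le\frac N{2\eta}.$$

Set $Q=LL^\dagger$ and $P=R^\dagger D^2R$. Then $LTR=QYP$. Since $Y$ is real, Eq. (D1) shows that

$$QYP+\bar QY\bar P\quad\text{has rank at most }\chi.\tag{D2}$$

With inverses taken on supports, define

$$S=P+\bar P,\qquad K=S^{-1/2}PS^{-1/2},\qquad \Delta=Q^{-1/2}\bar QQ^{-1/2},\qquad U=Q^{1/2}YS^{1/2}.$$

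We have $0\le K\le I$ and $\kappa^{-2}I\le\Delta\le\kappa^2I$. Moreover,

$$T=(L^\dagger Q^{-1/2})\,U\,(S^{-1/2}R^\dagger D)\,D,\tag{D3}$$

and every factor other than $U$ is a contraction. Using again that $Y$ is real,

$$\|U\|_2^2=\operatorname{Tr}[(Q+\bar Q)YPY^T]\le2\kappa^2\operatorname{Tr}[QYPY^T]=2\kappa^2\zeta\le\kappa^2N/\eta.$$

It remains to approximate $U$. Multiplying Eq. (D2) by $Q^{-1/2}$ on the left and $S^{-1/2}$ on the right shows that $\Xi=UK+\Delta U(I-K)$ has rank at most $\chi$. In eigenbases of $\Delta$ and $K$,

$$U_{ij}=\frac{\Xi_{ij}}{k_j+\delta_i(1-k_j)}.$$

The $\delta_i$ lie in at most $6\log_2\kappa$ dyadic intervals $(\delta_*/2,\delta_*]$. On each interval,

$$\frac1{k+\delta(1-k)}=\sum_{p\ge0}\frac{(\delta_*-\delta)^p(1-k)^p}{[k+\delta_*(1-k)]^{p+1}},$$

a geometric series with ratio in $[0,\frac12]$. Each term is a function of $\delta$ times a function of $k$, so it contributes rank at most $\chi$.

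Keeping $q$ terms changes each $U_{ij}$ by at most $2^{-q}|U_{ij}|$. Thus $U$ is within $2^{-q}\|U\|_2$ of a matrix of the stated rank, and by Eq. (D3) so is $T$. The truncated singular value decomposition of $T$ is at least as close, and it is a contraction. ∎

**Proof of Theorem 5.** Write $H=\operatorname{Re}\Upsilon$ with $\Upsilon$ a KD state, and set

$$\eta=\frac{\varepsilon^2}{49\,m\,d^{2m}},\qquad \Upsilon_1=(1-\eta)\Upsilon+\eta\,\frac I{d^m}.$$

Fix a Hermitian basis with $\operatorname{Tr}(B_\nu B_{\nu'})=d\,\delta_{\nu\nu'}$, so that $\|B_\nu\|\le\sqrt d$. In this basis, taking the Hermitian part of an operator takes the entrywise real part of its coefficients.

For $I/d^m$ we use a deliberately nonminimal chain. Its bond spaces are $(\mathcal H\otimes\mathcal H)^{\otimes k}$, and

$$\sigma_k(A)=I_{d^2}^{\otimes(k-1)}\otimes\langle\Phi|(A\otimes I),$$

closed on the right by $|\Phi\rangle^{\otimes m}$. Its prefix rows $\sigma_1(B_{\nu_1})\cdots\sigma_k(B_{\nu_k})$ are orthonormal. Taking the weighted direct sum with a chain for $\Upsilon$ gives a chain for $\Upsilon_1$. Its prefix matrices $L_k$ have at most $d^{2m}$ rows and satisfy

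$$\eta I\le L_kL_k^\dagger\le d^{3m}I.$$

Put $\kappa=d^{3m}/\eta$. Insert the contractions $T_k$ of Lemma 4 in the order $k=m-1,\dots,1$. At each stage $L_k$ is still unchanged. The Hermitian part is a multiple of $\operatorname{Re}\Upsilon_1$, so its rank across the cut is at most $\chi(H)+1$. The lemma therefore applies every time, and it yields a chain $X_1$ with

$$\operatorname{Re}X_1=(1-\eta)^{m-1}\operatorname{Re}\Upsilon_1.$$

Only now replace all the $T_k$ by their low-rank approximations, with $q=\lceil\log_2(\kappa d^m\eta^{-3/2})\rceil$. Each changes by at most $\eta$. By telescoping, the resulting $X_2$ satisfies

$$\|X_2\|_{\rm T}\le1,\qquad \|X_2-X_1\|_{\rm T}\le m\eta,\qquad \chi(X_2)\le6(\chi(H)+1)\,q\log_2\kappa.$$

Its trace $c$ has $|c|\le1$ and $\operatorname{Re}c\ge1-2m\eta$. Both $|1-c|$ and $\sqrt{1-|c|^2}$ are therefore at most $2\sqrt{m\eta}$. Lemma 2 supplies a KD state $\Upsilon'$ with memory at most $\chi(X_2)+1$ and $\|\Upsilon'-X_2\|_{\rm T}\le4\sqrt{m\eta}$. By Eq. (3),

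$$\|\operatorname{Re}\Upsilon'-H\|_1\le\|\Upsilon'-X_1\|_1+\|(1-\eta)^{m-1}\Upsilon_1-\Upsilon\|_1\le d^m\big(4\sqrt{m\eta}+3m\eta\big)\le\varepsilon.$$

Both $q$ and $\log\kappa$ are $O(\log(d^m/\varepsilon))$, which gives the stated memory. ∎
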